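# A short proof of asymptotic normality for a monotone estimate of the conditional variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Pilz (2004) showed that the smoothed increasing rearrangement of a difference based kernel estimate of a smooth, strictly increasing variance function is asymptotically normal at interior points with positive derivative. We give a short proof. One application of Chebyshev's inequality, followed by dominated convergence, shows that the monotone and the unconstrained estimate agree to first order. This step needs only pointwise second moments. The proof covers regression kernels of bounded variation with nondegenerate boundary denominators, and all bandwidths admitted in the original theorem. It requires neither smoothness of the second kernel nor a lower bound on the second bandwidth. We also correct a constant in the asymptotic variance, and we treat estimates based on nonparametric residuals under an additional upper bound on the bandwidth for the mean.

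AMS Subject Classification: 62G05, 62G20

Keywords and phrases: nonparametric regression, variance function, monotone rearrangement, pseudo residuals, asymptotic normality

## 1 Introduction

The variance function of a regression model is commonly estimated by smoothing squared differences of the observations [see Müller and Stadtmüller (1993), Brown and Levine (2007)] or squared residuals [see Hall and Carroll (1989)]. Dette and Pilz (2004) made such estimates monotone by the smoothed rearrangement of Dette, Neumeyer and Pilz (2006). Their main result, Theorem 3.1, is the asymptotic normality of the difference based version. Its proof expands the estimated inverse function to second order, bounds the remainder after a boundary modification, evaluates fourfold kernel sums, and returns to the original scale by a further expansion. Two of these steps rest on lemmas from the earlier paper on regression.

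Rearrangements have since been studied by several methods. Neumeyer (2007) obtained uniform rates, and Birke and Dette (2008) proved asymptotic normality for once differentiable regression functions. Chernozhukov, Fernández-Val and Galichon (2010) showed that the Hadamard derivative of the rearrangement at a function with positive derivative is the identity. This is the phenomenon behind our proof, but their limit theory assumes a functional central limit theorem, which fails for kernel estimates. Volgushev (2013, Section 3.1) derived a uniform linearization of the distribution function underlying the unsmoothed rearrangement. Anevski and Fougères (2019) obtained pointwise limits by combining equivariance under the addition of constants with weak convergence of a local process and uniform localization bounds. Flat targets behave quite differently [see Dette, Kroll and Volgushev (2026)].

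In this note we show that no control of sample paths is needed. The rearrangement is determined by the *number* of grid points at which the preliminary estimate lies below a given level. The expected number of points on the wrong side of that level is a sum of probabilities, and each of them can be bounded by Chebyshev's inequality. This reduces the theorem to the mean, variance and limit law of an ordinary kernel average. No kernel is differentiated, and no maximal inequality, tightness argument or boundary correction occurs. The passage from a distribution function to its quantile follows the idea of Ghosh (1971). The calculations for the kernel average are standard, and we include them. The only result we quote is the Lindeberg central limit theorem for finitely dependent variables.

Section 2 contains the assumptions and the reduction. Section 3 states the limit theorems and explains two corrections to the original statements. All proofs are in Section 4. References to Dette and Pilz concern their report of July 22, 2004.

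## 2 Preliminaries: monotonizing by counting

We observe

$$Y_i=m(x_i)+\sqrt{s(x_i)}\,\varepsilon_i,\qquad \int_0^{x_i}f(x)\,dx=\frac in,\qquad i=1,\dots,n. \tag{2.1}$$

The design density $f$ and the variance function $s$ are positive and twice continuously differentiable on $[0,1]$, and $s$ is strictly increasing. The errors $\varepsilon_i=\varepsilon_{i,n}$ are independent with mean $0$, variance $1$ and $E\varepsilon_i^4=m_4(x_i)$, where $m_4$ is continuous. Dette and Pilz assume a common error distribution. We need only the weaker assumption that the variables $\varepsilon_{i,n}^4$ are uniformly integrable.

All kernels are symmetric, vanish outside $[-1,1]$ and integrate to one. The kernel $K_d$ of the monotonizing step is nonnegative, which makes the estimate monotone. The regression kernel $K_r$ has bounded variation and satisfies $\int_{-1}^{\rho}K_r>0$ for $0\le\rho\le1$. Dette and Pilz leave the regularity of $K_r$ implicit. Our first condition justifies the replacement of kernel sums by integrals, which their proof also uses. The second keeps the Nadaraya–Watson denominator away from zero at the boundary, and it is automatic if $K_r\ge0$. We put $\kappa_2(K)=\frac12\int u^2K(u)\,du$ and $\|X\|=(EX^2)^{1/2}$.

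Given a preliminary estimate $\hat s$, the monotone estimate is $\hat s_I(t)=\inf\{y:\hat s_I^{-1}(y)\ge t\}$, where

$$\hat s_I^{-1}(y)=\frac1{Nh_d}\sum_{i=1}^N\int_{-\infty}^yK_d\Big(\frac{\hat s(i/N)-u}{h_d}\Big)du .$$

A change of variables gives

$$\hat s_I^{-1}(y)=\int_{-1}^1G(y+h_dv)K_d(v)\,dv,\qquad G(y)=\frac1N\sum_{i=1}^NI\{\hat s(i/N)\le y\}. \tag{2.2}$$

We use (2.2) as the definition if $h_d=0$. In that case $\hat s_I$ simply sorts the values $\hat s(i/N)$.

The following result does not depend on the regression model or on the form of $\hat s$.

**Proposition 2.1.** *Let $s$ be strictly increasing and twice continuously differentiable on $[0,1]$, and let $t\in(0,1)$ satisfy $s'(t)>0$. Let $a=a_n\to0$ be positive numbers with $h_d^2+1/N=o(a)$. Assume that the error $e=\hat s-s$ satisfies*

*(A) $\ \sup_{x\in U}\|e(x)\|=O(a)$ for some fixed neighbourhood $U$ of $t$;*

*(B) $\ \|e(t_n)-e(t)\|=o(a)$ for every nonrandom sequence $t_n=t+O(a+h_d)$;*

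*(C) $\ N^{-1}\sum_{i=1}^N\|e(i/N)\|^2=o(a)$.*

*Then $\hat s_I(t)=\hat s(t)+o_p(a)$.*

Condition (C) asks only for the order $o(a)$, although the interior mean squared error is typically of order $a^2$. For this reason boundary bias does no harm.

## 3 Asymptotic normality of the monotone estimates

Throughout this section we assume

$$nh_r^3\to\infty,\qquad nh_r^5=O(1),\qquad 0\le h_d=o(h_r),\qquad n=O(N). \tag{3.1}$$

### 3.1 Estimation with pseudo residuals

Let $d_0,\dots,d_r$ satisfy $\sum d_\ell=0$ and $\sum d_\ell^2=1$. Put $\Delta_j=\sum_{\ell=0}^rd_\ell Y_{j+\ell}$ and

$$\hat s(x)=\sum_{j=1}^{n-r}w_j(x)\Delta_j^2,\qquad w_j(x)=\frac{K_r((x_j-x)/h_r)}{\sum_{i=1}^{n-r}K_r((x_i-x)/h_r)}. \tag{3.2}$$

**Theorem 3.1.** *Let the assumptions of Section 2 on the model and the kernels hold, together with (3.1). Let $m$ be Lipschitz continuous of order $\gamma>1/5$, and let $\hat s$ be given by (3.2). For every $t\in(0,1)$ with $s'(t)>0$ we have $\hat s_I(t)-\hat s(t)=o_p((nh_r)^{-1/2})$ and*

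$$\sqrt{nh_r}\,\big(\hat s_I(t)-s(t)-\Gamma(h_d,h_r,t)\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\beta_r^2(t)),$$

*where*

$$\Gamma(h_d,h_r,t)=\kappa_2(K_d)\frac{s''(t)}{(s'(t))^2}h_d^2+\kappa_2(K_r)\Big(\frac{s''f+2s'f'}f\Big)(t)\,h_r^2, \tag{3.3}$$

$$\beta_r^2(t)=\frac{s^2(t)\{m_4(t)-1+4\delta_r\}}{f(t)}\int_{-1}^1K_r^2(u)\,du,\qquad \delta_r=\sum_{k=1}^r\Big(\sum_{\ell=0}^{r-k}d_\ell d_{\ell+k}\Big)^2. \tag{3.4}$$

**Remark 3.2.** Dette and Pilz assume the last three conditions in (3.1) and $nh_rh_d^2\to\infty$, which together imply the first. They also assume that $\gamma>1/4$ and that $K_d$ is twice continuously differentiable. Their setting is therefore covered. The term in $h_d^2$ is kept in (3.3) to match their statement, although it is $o((nh_r)^{-1/2})$ under either set of assumptions.

**Remark 3.3.** Formula (3.12) of Dette and Pilz has $\delta_r$ in place of $4\delta_r$. This is a slip: the factor $4$ is present in their equation (5.21) and is lost in (5.22). As a check, take $r=1$ and standard normal errors. The variables $(\varepsilon_j-\varepsilon_{j+1})^2/2$ have variance $2$ and lag one covariance $1/2$. Their long run variance is thus $3=m_4-1+4\delta_1$, rather than $9/4$. The corrected constant is the one known from homoscedastic models [see Hall, Kay and Titterington (1990)].

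### 3.2 Estimation with nonparametric residuals

The same reduction applies to the companion result, Theorem 3.6 of Dette and Pilz. Let $\hat m$ be the Nadaraya–Watson estimate of $m$ with bandwidth $h$ and a kernel $K$ satisfying the conditions imposed on $K_r$. With the weights in (3.2) formed from all $n$ design points, put

$$\hat s(x)=\sum_{j=1}^nw_j(x)\big(Y_j-\hat m(x_j)\big)^2. \tag{3.5}$$

**Theorem 3.4.** *Let the assumptions of Section 2 on the model and the kernels hold, together with (3.1). Let $m$ be twice continuously differentiable, let $\hat s$ be given by (3.5), and assume*

$$h_r=O(h),\qquad \sqrt{nh_r}\,h^4\to\lambda\in[0,\infty).$$

*For every $t\in(0,1)$ with $s'(t)>0$ we have $\hat s_I(t)-\hat s(t)=o_p((nh_r)^{-1/2})$ and*

$$\sqrt{nh_r}\,\big(\hat s_I(t)-s(t)-\Gamma(h_d,h_r,t)\big)\overset{\mathcal D}{\Rightarrow}\mathcal N\big(\lambda B^2(t),\beta_0^2(t)\big),$$

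*where $B=\kappa_2(K)(m''+2m'f'/f)$ and $\beta_0^2$ is given by (3.4) with $\delta_0=0$.*

**Remark 3.5.** The case $\lambda=0$ gives the conclusion stated by Dette and Pilz. They require only $h\to0$, $nh\to\infty$ and $h_r=O(h)$. These conditions admit $h=(nh_r)^{-1/8}$, for which $\lambda=1$ and the limit is not centred unless $B(t)=0$. An additional restriction on $h$ is therefore necessary.

## 4 Proofs

### 4.1 Proof of Proposition 2.1

For $x\in(0,1]$ let $\bar x=\lceil Nx\rceil/N$ and

$$D(x)=\hat s(\bar x)-s(x)-e(t)=e(\bar x)-e(t)+O(1/N).$$

For every $\tau\in[0,1]$,

$$G\big(s(\tau)+e(t)\big)-\tau=\int_0^1\Big[I\{s(x)+D(x)\le s(\tau)\}-I\{s(x)\le s(\tau)\}\Big]dx .$$

The two indicators can differ only if $|D(x)|\ge|s(x)-s(\tau)|$. Hence Chebyshev's inequality gives

$$E\big|G\big(s(\tau)+e(t)\big)-\tau\big|\le\int_0^1\min\Big\{1,\frac{\|D(x)\|^2}{(s(x)-s(\tau))^2}\Big\}dx. \tag{4.1}$$

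We claim that the right side is $o(a)$ for every sequence $\tau=\tau_n=t+O(a+h_d)$. Choose a compact interval $J$ centred at $t$ and contained in the interior of $U$, on which $s'\ge c>0$. For $x\notin J$ and large $n$ the denominator in (4.1) is bounded away from zero. These $x$ contribute $O(\int_0^1\|D(x)\|^2dx)$, which is $o(a)$ by (A) and (C). After the substitution $x=\tau+au$, the contribution of $J$ is at most

$$a\int_{\{u:\ \tau+au\in J\}}\min\Big\{1,\frac{\|D(\tau+au)\|^2}{c^2a^2u^2}\Big\}du .$$

The integrand is bounded by $\min\{1,C/u^2\}$ because of (A), and it tends to zero for each $u\ne0$ because of (B). Dominated convergence proves the claim. Since the sequence was arbitrary, the bound $o(a)$ is uniform in $|\tau-t|\le M(a+h_d)$ for every fixed $M$.

Now fix $\eta\in\mathbb R$. Uniformly in $|v|\le1$,

$$\tau_v:=s^{-1}\big(s(t)+\eta a+h_dv\big)=t+\frac{\eta a+h_dv}{s'(t)}+O(a^2+h_d^2).$$

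We integrate (4.1) with $\tau=\tau_v$ against $K_d$. By (2.2) and $\int vK_d(v)\,dv=0$,

$$\hat s_I^{-1}\big(\hat s(t)+\eta a\big)=\int_{-1}^1G\big(s(\tau_v)+e(t)\big)K_d(v)\,dv=t+\frac{\eta a}{s'(t)}+o_p(a).$$

Thus, for every $\eta>0$, with probability tending to one,

$$\hat s_I^{-1}\big(\hat s(t)-\eta a\big)<t<\hat s_I^{-1}\big(\hat s(t)+\eta a\big).$$

As $\hat s_I^{-1}$ is nondecreasing, this implies $|\hat s_I(t)-\hat s(t)|\le\eta a$. □

### 4.2 Proof of Theorem 3.1

Put $a=(nh_r)^{-1/2}$. By (3.1),

$$a+h_d=o(h_r),\qquad h_r^2+n^{-2/5}=O(a),\qquad h_d^2+1/N=o(a).$$

We record the usual properties of the weights, verify (A)–(C), and then find the limit law of $\hat s(t)$.

*The weights.* Set $x_0=0$ and $f=0$ outside $[0,1]$. Each interval $[x_{j-1},x_j]$ has $f$-mass $1/n$. Summing oscillations over these intervals, we obtain for every compactly supported $\phi$ with total variation $V(\phi)$

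$$\Big|a^2\sum_{j=1}^{n-r}\phi\Big(\frac{x_j-x}{h_r}\Big)-\int\phi(u)f(x+h_ru)\,du\Big|\le(r+1)V(\phi)\,a^2. \tag{4.2}$$

For $\phi=K_r$ this shows that $a^2$ times the denominator in (3.2) is bounded away from zero on $[0,1]$ and equals $f(x)+o(1)$ uniformly on $[h_r,1-h_r]$. The weights sum to one and vanish except for the $O(a^{-2})$ indices with $|x_j-x|\le h_r$. Hence, uniformly in $x$,

$$\max_j|w_j(x)|=O(a^2),\qquad\sum_j|w_j(x)|=O(1),\qquad\sum_jw_j^2(x)=O(a^2). \tag{4.3}$$

On $[h_r,1-h_r]$, the choices $\phi(u)=uK_r(u)$ and $\phi(u)=u^2K_r(u)$ give

$$\sum_jw_j(x)(x_j-x)=2\kappa_2(K_r)\frac{f'(x)}{f(x)}h_r^2+o(h_r^2),\qquad\sum_jw_j(x)(x_j-x)^2=2\kappa_2(K_r)h_r^2+o(h_r^2).$$

With $b=\kappa_2(K_r)(s''+2s'f'/f)$, Taylor's formula therefore yields, uniformly in $x$,

$$\sum_jw_j(x)s(x_j)-s(x)=\begin{cases}h_r^2b(x)+o(h_r^2),&x\in[h_r,1-h_r],\\ O(h_r),&x\in[0,1].\end{cases} \tag{4.4}$$

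Finally, for a fixed integer $k$ and sequences $t_n,t_n'=t+o(h_r)$,

$$a^{-2}\sum_jw_j(t_n)w_{j+k}(t_n')\to\frac1{f(t)}\int K_r^2(u)\,du, \tag{4.5}$$

where weights with indices out of range are zero. For $k=0$, apply (4.2) with $x=t_n$ and $\phi(u)=K_r(u)K_r(u+(t_n-t_n')/h_r)$, and use the continuity of translation in $L^2$. Shifting the index by $k$ changes the sum by only $O(a^4)$, since bounded variation gives $\sum_j|w_{j+k}(t_n')-w_j(t_n')|=O(a^2)$.

*Conditions (A)–(C).* The design spacings are $O(1/n)$, so $E\Delta_j=O(n^{-\gamma})$ and $\operatorname{Var}\Delta_j=s(x_j)+O(1/n)$. Since $\gamma>1/5$, we have $E\Delta_j^2=s(x_j)+o(a)$ uniformly in $j$. Thus $Ee(x)$ is given by (4.4) up to a uniform error $o(a)$. The variables $\Delta_j^2$ are $r$-dependent with bounded variances, so for all real $c_j$

$$\operatorname{Var}\Big(\sum_jc_j\Delta_j^2\Big)\le C\sum_jc_j^2. \tag{4.6}$$

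It follows that $\|e(x)\|$ is $O(a)$ on $[h_r,1-h_r]$ and $O(h_r)$ elsewhere. This proves (A), and it proves (C) because $a^2+h_r^2(h_r+1/N)=o(a)$.

For (B), let $t_n=t+o(h_r)$. The mean of $e(t_n)-e(t)$ is $o(a)$ by the continuity of $b$. By (4.6) its variance is at most $C\sum_j(w_j(t_n)-w_j(t))^2$. Expanding the square and using (4.5) shows that this is $o(a^2)$.

Proposition 2.1 now gives $\hat s_I(t)=\hat s(t)+o_p(a)$. Moreover $E\hat s(t)=s(t)+\Gamma(h_d,h_r,t)+o(a)$. It remains to find the limit law of

$$S_n=a^{-1}\big(\hat s(t)-E\hat s(t)\big)=\sum_jX_j,\qquad X_j=a^{-1}w_j(t)T_j,\quad T_j=\Delta_j^2-E\Delta_j^2 .$$

*The limit law.* Uniformly over $|x_j-t|\le h_r$, the variable $\Delta_j$ differs from $\sqrt{s(t)}\sum_\ell d_\ell\varepsilon_{j+\ell}$ by $o(1)$ in $L^4$. For independent standardized errors,

$$\operatorname{Cov}\Big(\big(\textstyle\sum_ip_i\varepsilon_i\big)^2,\big(\sum_iq_i\varepsilon_i\big)^2\Big)=2\big(\sum_ip_iq_i\big)^2+\sum_i(E\varepsilon_i^4-3)p_i^2q_i^2 .$$

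Put $d_\ell=0$ for $\ell\notin\{0,\dots,r\}$. Uniformly over the indices with nonzero weights we obtain

$$\operatorname{Cov}(T_j,T_{j+k})=s^2(t)\Big\{2\Big(\sum_\ell d_\ell d_{\ell+k}\Big)^2+(m_4(t)-3)\sum_\ell d_\ell^2d_{\ell+k}^2\Big\}+o(1).$$

The expressions in braces, summed over $|k|\le r$, give $2(1+2\delta_r)+m_4(t)-3=m_4(t)-1+4\delta_r$. By (4.3) and (4.5), $\operatorname{Var}S_n\to\beta_r^2(t)$.

If this limit is zero, then $S_n\to0$ in probability, as required. Otherwise we use the following theorem [see Orey (1958); in this form Janson (2021), Theorem 1.1]. Let $S_n=\sum_jX_j$ be the row sums of a centred $r$-dependent array, with $r$ fixed and $0<\sigma_n^2=\operatorname{Var}S_n<\infty$. If $\sigma_n^{-2}\sum_jE[X_j^2I\{|X_j|>\eta\sigma_n\}]\to0$ for all $\eta>0$, then $S_n/\sigma_n\overset{\mathcal D}{\Rightarrow}\mathcal N(0,1)$.

In our case (4.3) gives, for every $\eta>0$,

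$$\sum_jE\big[X_j^2I\{|X_j|>\eta\}\big]\le C\max_jE\big[T_j^2I\{|T_j|>\eta/(Ca)\}\big]\to0,$$

because the variables $T_j^2\le C(1+\sum_{\ell=0}^r\varepsilon_{j+\ell}^4)$ are uniformly integrable. Hence $S_n\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\beta_r^2(t))$. □

### 4.3 Proof of Theorem 3.4

Let $\xi_j=\sqrt{s(x_j)}\,\varepsilon_j$ and $\tilde s(x)=\sum_jw_j(x)\xi_j^2$. In Section 4.2 the condition $\sum d_\ell=0$ served only to bound $E\Delta_j$. That section therefore applies to $\tilde s$, with $r=0$, $d_0=1$ and $m\equiv0$. Thus $\tilde s-s$ satisfies (A)–(C), and

$$a^{-1}\big(\tilde s(t)-s(t)-\Gamma(h_d,h_r,t)\big)\overset{\mathcal D}{\Rightarrow}\mathcal N(0,\beta_0^2(t)).$$

Write $\hat m(x_j)=\sum_\ell v_{j\ell}Y_\ell$, and put $\zeta_j=\sum_\ell v_{j\ell}\xi_\ell$ and $\mu_j=m(x_j)-E\hat m(x_j)$. Since $h\to0$ and $nh^3\to\infty$, the derivation of (4.3) and (4.4) applies with $K,h,m$ in place of $K_r,h_r,s$. As $1/(nh)=O(a^2)$, it gives, uniformly in the indices,

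$$v_{j\ell}=O(a^2),\qquad\sum_\ell v_{j\ell}^2=O(a^2),\qquad E\zeta_j^4\le C\Big(\sum_\ell v_{j\ell}^2\Big)^2=O(a^4),\qquad\mu_j=O(h).$$

It also gives $\mu_j=-h^2B(x_j)+o(h^2)$ for $x_j\in[h,1-h]$. With $w_j=w_j(x)$ we have

$$\hat s(x)-\tilde s(x)-\sum_jw_j\mu_j^2=2\sum_jw_j\mu_j\xi_j+\sum_jw_j\zeta_j(\zeta_j-2\mu_j)-2\sum_{j,\ell}w_jv_{j\ell}\xi_j\xi_\ell .$$

The first sum on the right has norm $O(ah)$ by independence. The second has norm $O(a^2+ah)$ by the triangle inequality. In the third, the diagonal part has norm $O(\sum_j|w_jv_{jj}|)=O(a^2)$, and the remaining part has second moment $O(\sum_{j,\ell}w_j^2v_{j\ell}^2)=O(a^4)$. So the right side has norm $o(a)$, uniformly in $x$.

Consequently

$$\|\hat s(x)-\tilde s(x)-\lambda aB^2(x)\|=o(a)\qquad\text{uniformly on }[h+h_r,\,1-h-h_r].$$

The grid points outside this interval form a vanishing fraction of all grid points, and at these points $\|\hat s(x)-\tilde s(x)\|^2=O(h^4+a^2)=O(a)$. Since $B$ is continuous, (A)–(C) carry over from $\tilde s-s$ to $\hat s-s$. Proposition 2.1 gives

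$$\hat s_I(t)=\hat s(t)+o_p(a)=\tilde s(t)+\lambda aB^2(t)+o_p(a),$$

and the theorem follows. □
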